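# Contextual stochastic optimization with representations learned from the scenario sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Representation-weighted sample average approximation (SAA) turns a fitted dissimilarity between contexts into weights on historical scenarios. The finite-sample bound of Otero and Demeulemeester (2026) for this method requires the dissimilarity to be fitted without the outcomes that serve as scenarios. We prove a bound that contains theirs and removes this requirement, and we determine the statistical price of reusing the outcomes. Suppose the fitted dissimilarity has error $\Delta$ and leaks at most $I$ nats about the $n$ outcomes. With decision dimension $d_z$ and local mass exponent $q$, the minimax regret has order
$$
(d_z/n)^{1/(q+2)}+\Delta+\psi,\qquad\text{where}\qquad \psi^2=\Delta\log\Big(1+\sqrt{\min\{I,n\}/(n\psi^q)}\Big).
$$
The upper and lower bounds agree up to constants at every leakage level. For moderate leakage, $\psi$ has order $(\Delta^2I/n)^{1/(q+4)}$, which can be polynomially smaller than the order $(I/n)^{1/(q+2)}$ given by uniform deviation bounds. An explicit kernel attains the rate without knowledge of $\Delta$. We also obtain the exact constant for unrestricted reuse and a guarantee for temporally dependent observations.

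## 1 Introduction

We consider decisions that are taken after some features have been observed but before the uncertain parameters are known. A grid operator, for instance, plans tomorrow's generation from recent loads and a temperature forecast. One archive of past days often serves two purposes. It trains a model that says which days resemble tomorrow, and it supplies the demand scenarios. This paper determines what that double use costs.

Let $X\in\mathcal X$ be the features, $\xi$ the uncertain parameters, and $c(z,\xi)$ the cost of a decision $z\in\mathcal Z\subseteq\mathbb R^{d_z}$. At an observed context $x$, the problem is
$$
v^\star(x)=\min_{z\in\mathcal Z}F(z\mid x),\qquad F(z\mid x)=\mathbb E[c(z,\xi)\mid X=x]. \tag{1}
$$
The regret of $z$ is $F(z\mid x)-v^\star(x)$. Weighted SAA replaces $F$ by a weighted average $\widehat F_w$ of historical scenario costs (Bertsimas and Kallus, 2020).

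Otero and Demeulemeester (2026), hereafter OD, build the weights $w$ from a learned representation and dissimilarity. Their Theorem 3.1 states that, with probability at least $1-\delta$,
$$
\sup_{z\in\mathcal Z}|\widehat F_w(z)-F(z\mid x)|\le E^T+L_\rho(\widehat R+\Delta)+2L_z\eta+\tau\sqrt{2\log\frac{2\mathcal N(\eta)}{\delta}}\,\|w\|_2 . \tag{2}
$$
Here $E^T$ is the error in the scenario transformation, $\widehat R$ the weighted radius, $\Delta$ the error in the dissimilarity, and $\mathcal N(\eta)$ a covering number of $\mathcal Z$. The theorem assumes that the weights do not depend on the scenario outcomes and that the observations are independent. OD point out that their own electricity application departs from these sampling assumptions. Example 2.1 below shows that (2) fails when the outcomes are reused, even with $\Delta\le1/n$.

Our main contribution is a version of (2) for weights that depend on the outcomes (Theorem 3.1). It reduces to (2) when they do not, and it also removes a logarithmic factor from the resulting rate. We use it to construct kernel weights that attain the rate in the abstract (Theorem 3.2), and we prove that no decision rule does better (Theorem 3.3). Together these results say exactly when sample splitting can be dropped at no cost in rate. Two further results treat unrestricted reuse and temporal dependence (Theorem 3.4 and Proposition 3.5).

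### 1.1 Related work

The closest work is that of OD. We use their framework, their assumptions on costs and dissimilarities, and their three-term error decomposition. For a known Euclidean dissimilarity, Wang, Hanasusanto, and Ho (2024) give a finite-sample regret bound of order $(d_z\log n/n)^{1/(q+2)}$. Both analyses use weights that are independent of the outcomes given the features.

A second line of work allows outcome-dependent neighborhoods by bounding deviations uniformly over a class. Bettinger, Portier, and Saumard (2026, Theorem 4) do this for neighborhoods from a Vapnik–Chervonenkis class. With $e^I$ possible neighborhoods and about $nh^q$ points in the chosen one, the sampling term has order $\sqrt{I/(nh^q)}$. This leads to the rate $(I/n)^{1/(q+2)}$, however accurate the fitted neighborhoods are.

Regression with generated covariates does use first-stage accuracy. The expansions of Mammen, Rothe, and Schienle (2012) already have a remainder in which accuracy and complexity multiply, and that idea is theirs. Their results are asymptotic and assume a smooth design density and entropy conditions. Wu et al. (2026) study debiased estimators with an independent first-stage sample and leave lower bounds for their model open. Our bounds hold in finite samples, need only a lower bound on local mass, and are matched from below.

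We measure dependence on the outcomes by maximal leakage (Issa, Wagner, and Kamath, 2020). The use of information measures to control adaptive bias goes back to Dwork et al. (2015) and Russo and Zou (2020), and the change-of-measure step we use appears in Esposito, Gastpar, and Issa (2021). As in Balakrishnan, Kennedy, and Wasserman (2023), our lower bounds treat the fitted model as a black box. Chao and Dobriban (2023) show that adversarially moving observations costs a fractional power of the displacement in pointwise density estimation, which parallels our unrestricted case. Chaining (Dudley, 1967) and bandwidth selection by pairwise comparison (Lepski, 1990) are classical. To our knowledge, the joint minimax dependence on accuracy and leakage, and the kernel that attains it, are new.

Section 2 sets up the problem, Section 3 states the guarantees, and Section 4 concludes. The formal assumptions and the proofs are in the appendices.

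## 2 Representation-weighted SAA with reused outcomes

Fix $x$ and an SAA sample $(X_i,\xi_i)_{i\le n}$. Let $\rho_0\ge0$ be the population dissimilarity and $\widehat\rho\ge0$ the fitted one. Write
$$
d_i=\rho_0(x,X_i),\qquad r_i=\widehat\rho(x,X_i),\qquad \Delta=\max_{i\le n}|r_i-d_i|.
$$
The scenarios are $\widetilde\xi_i=\widehat T_x(X_i,\xi_i)$ for an optional fitted transformation, whose population counterpart gives $\widetilde\xi_i^0=T_x^0(X_i,\xi_i)$. Both $\widehat\rho$ and $\widehat T_x$ may be fitted on the SAA sample itself.

For a probability vector $w$, define
$$
\widehat F_w(z)=\sum_iw_ic(z,\widetilde\xi_i),\qquad \mathcal E(w)=\sup_{z\in\mathcal Z}|\widehat F_w(z)-F(z\mid x)|,
$$
$$
\widehat R(w)=\sum_iw_ir_i,\qquad E^T(w)=\sup_{z\in\mathcal Z}\Big|\sum_iw_i\big[c(z,\widetilde\xi_i)-c(z,\widetilde\xi_i^0)\big]\Big|.
$$
Without a transformation, $E^T=0$. Every minimizer of $\widehat F_w$ has regret at most $2\mathcal E(w)$.

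An accurate dissimilarity does not by itself make reuse harmless.

**Example 2.1.** Let $\mathbb P(d_i=2^{-k})=2^{-k}$ for $k\ge1$, let $\xi_i$ be an independent uniform sign, and let $c(z,\xi)=-z\xi$ on $[-1,1]$. Then $F=0$. Take $r_i=d_i(1-\xi_i/n)$, so that $\Delta\le1/n$. Give equal weights to the observations with $r_i\le h$, where $h$ is a power of $1/2$, $h\to0$, and $nh\to\infty$.

For $n>2$ this selects all observations with $d_i<h$ and those with $d_i=h$ and $\xi_i=1$. These groups have probabilities $h$ and $h/2$, so $\mathcal E(w)\to1/3$ in probability. The right side of (2) tends to zero when $\eta\to0$ slowly.

To quantify reuse, let $\mathcal G$ be the $\sigma$-field generated by $X_1,\dots,X_n$ and by any auxiliary data independent of the SAA sample.

**Definition 2.2.** A random vector $U$ has *leakage at most* $I<\infty$ if there is a $\mathcal G$-measurable probability distribution $Q$ such that, almost surely,
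$$
\mathbb P(U\in A\mid\mathcal G,\xi_1,\dots,\xi_n)\le e^IQ(A)\quad\text{for all Borel sets }A.
$$
The value $I=\infty$ imposes no restriction. We write $I_n=\min\{I,n\}$ and $\kappa=I_n/n$.

Applying a $\mathcal G$-measurable map to $U$ preserves the bound. In the setting of OD, the vector $r=(r_i)$ has leakage zero. If $\widehat\rho$ is chosen in any way from a $\mathcal G$-measurable list of at most $e^I$ candidates, then $r$ has leakage at most $I$, with $Q$ uniform on the list. For an infinite class, one can round $\widehat\rho(x,\cdot)$ to a sup-norm $u$-net. This adds at most $u$ to $\Delta$, and $I$ is then the metric entropy at the single scale $u$.

## 3 Statistical guarantees

We assume an i.i.d. sample, a compact feasible set, and a cost that is $L_z$-Lipschitz in the decision. The scenario costs are conditionally sub-Gaussian with variance proxy $\tau^2$. Their conditional means at $x'$ differ from $F(\cdot\mid x)$ by at most $L_\rho\rho_0(x,x')$. These conditions are Assumptions 1–4 in Appendix A.2, and they follow from those of OD.

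### 3.1 The role of the reused outcomes

We compare the weights $w$ with reference weights $v$ that do not depend on the outcomes. The reference appears only in the analysis, so it may use the unknown $\rho_0$. For $\theta\ge0$ with $v_i+\theta>0$ for all $i$, let
$$
D_\theta(w,v)=\min_{0\le s\le1}\Big(\sum_i\frac{(w_i-sv_i)^2}{v_i+\theta}\Big)^{1/2},
$$
$$
B(u)=\sqrt{2u}\,\|v\|_2+D_\theta(w,v)\Big(1+\sqrt{2u\|v\|_\infty}+\sqrt{3\theta(I_n+u)}\Big).
$$

**Theorem 3.1 (Bound with reused outcomes).** *Suppose Assumptions 1–4 hold. Let $w$ be a random probability vector with leakage at most $I\in[0,\infty]$, and let $v$ be a $\mathcal G$-measurable probability vector. Fix $\theta$ as above, $\eta>0$, and $\delta\in(0,1)$, and put $t=\log(2\mathcal N(\eta)/\delta)$. With conditional probability at least $1-4\delta$ given $\mathcal G$,*
$$
\mathcal E(w)\le E^T(w)+L_\rho\big(\widehat R(w)+\Delta\big)+\min\Big\{2L_z\eta+\tau B(t),\ (\tau+5L_z\eta)B(t+d_z)\Big\}. \tag{3}
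$$
*If $w=v$, the bound with the first entry of the minimum holds with conditional probability at least $1-\delta$.*

When $w=v$, we have $D_\theta=0$, and the last statement is exactly (2). The second entry of the minimum has no additive covering error, so $\eta$ can stay fixed as $n$ grows. This removes the factor $\sqrt{\log n}$ that arises from optimizing (2) over $\eta$.

When $w\ne v$, the leakage multiplies only the discrepancy between $w$ and $v$. The parameter $\theta$ divides this discrepancy into two parts. The part on coordinates with $v_i\gg\theta$ is bounded for every possible dependence on the outcomes, and the rest is bounded through the leakage.

### 3.2 Kernel weights under a leakage bound

We now add the local mass condition of OD, that $\mathbb P(d_i\le s)\ge c_-s^q$ for $0<s\le s_0$ (Assumption 5). Define
$$
\ell(h)=\log\big(1+\sqrt{\kappa h^{-q}}\big),\qquad \psi(\Delta,\kappa)=\inf\{h>0:\Delta\,\ell(h)\le h^2\}. \tag{4}
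$$
The quantity $\psi$ is the price of reuse. It vanishes when $\Delta\kappa=0$ and never exceeds $(\Delta^2\kappa)^{1/(q+4)}$. For $0<\Delta\le1$, up to factors depending only on $q$,
$$
\psi(\Delta,\kappa)\asymp
\begin{cases}
(\Delta^2\kappa)^{1/(q+4)},&\kappa\le\Delta^{q/2},\\[1mm]
\sqrt{\Delta\log(e\kappa\Delta^{-q/2})},&\kappa>\Delta^{q/2}.
\end{cases} \tag{5}
$$

The local mass condition allows many observations to lie near the edge of the kernel, where a small change in $r_i$ matters most. The kernel therefore has to be shaped to the leakage. For $a>0$, let
$$
K_a(u)=\Big(\frac{e^{a\,\omega(u)}-1}{e^a-1}\Big)^2,\qquad \omega(u)=\min\{1,(2-u)_+\}.
$$
This kernel equals one on $[0,1]$ and vanishes quadratically at $u=2$. For large $a$ it decays exponentially in between. At bandwidth $h$ we use
$$
w_i^h\propto K_{a(h)}(r_i/h),\qquad a(h)=\log\big(1+\sqrt{\kappa h^{-q}+h^2}\big), \tag{6}
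$$
with equal weights if all kernel values vanish.

Since $\Delta$ is not observed, we select $h$ from the data. Let $D_{\mathcal Z}>0$ bound the diameter of $\mathcal Z$, and set
$$
c_1=2^{-q-1}c_-,\qquad \bar h=\min\{\tfrac13,\,s_0,\,\tfrac12\sqrt{c_1}\},\qquad C_0=3L_\rho+34(\tau+5L_zD_{\mathcal Z})(1+c_1^{-1/2}).
$$
For $\delta\in(0,1)$, let $H=d_z+\log(15/\delta)$. Consider the grid of bandwidths $h_j=2^j(H/n)^{1/(q+2)}\le\bar h$, $j\ge0$, which we assume is nonempty. Let $\widehat h$ be the smallest grid point $h$ such that
$$
\sup_{z\in\mathcal Z}|\widehat F_{w^h}(z)-\widehat F_{w^{h'}}(z)|\le2(C_0+1)h'\quad\text{for all grid points }h'\ge h. \tag{7}
$$

**Theorem 3.2 (Kernel prescriptions without sample splitting).** *Suppose Assumptions 1–5 hold and $r$ has leakage at most $I\in[0,\infty]$. With probability at least $1-\delta$, both of the following hold.*

*(a) Every grid point $h\ge\max\{2\Delta,\psi(\Delta,\kappa)\}$ satisfies $\mathcal E(w^h)\le E^T(w^h)+C_0h$.*

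*(b) Let $\bar E=\max_jE^T(w^{h_j})$ and*
$$
\Psi=\max\big\{(H/n)^{1/(q+2)},\ 2\Delta,\ \psi(\Delta,\kappa),\ \bar E\big\}.
$$
*If $\Psi\le\bar h/2$, then $\mathcal E(w^{\widehat h})\le6(C_0+1)\Psi$.*

As an illustration, fix $d_z$ and let $q=2$, $I=n^{1/4}$, and $\Delta=\sqrt{I/n}$, with no transformation. A uniform deviation bound gives the rate $n^{-3/16}$. Using the accuracy alone, with $I=\infty$, gives $n^{-3/16}\sqrt{\log n}$. Using both gives $n^{-1/4}$, the optimal rate for a known dissimilarity.

Taking $I=\infty$ and $\delta=1/n$ shows that the prescription is consistent for any fitting procedure with $\Delta\to0$ and $\bar E\to0$ in probability.

### 3.3 Optimality of the rate

An *instance* consists of a distribution of $(X,\xi)$, a population dissimilarity, and a fitting mechanism, with no scenario transformation. For a given cost and given constants, let $\mathcal P(\bar\Delta,I)$ contain the instances that satisfy Assumptions 1–5, have $\Delta\le\bar\Delta$ almost surely, and produce $r$ with leakage at most $I$. A *rule* is any possibly randomized map from $(X_i,\xi_i,r_i)_{i\le n}$ to $\mathcal Z$. It may use the cost, the constants, $\bar\Delta$, and $I$.

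**Theorem 3.3 (Matching lower bound).** *Let $\mathcal Z$ be the Euclidean unit ball, $L_z=16$, and $L_\rho=\tau=c_-=s_0=1$. For each $q>0$ there is $c_q>0$ with the following property. For all $n\ge d_z$, $\bar\Delta\in[0,1]$, and $I\in[0,\infty]$, there is a cost function for which every rule, on some instance in $\mathcal P(\bar\Delta,I)$, has regret at least*
$$
c_q\max\big\{(d_z/n)^{1/(q+2)},\ \bar\Delta,\ \psi(\bar\Delta,\kappa)\big\}
$$
*with probability at least $1/3$.*

At a fixed confidence level, Theorem 3.2 is thus optimal jointly in $n$, $d_z$, $\Delta$, and $I$. Sample splitting corresponds to $I=0$ and has minimax rate $\epsilon_0=\bar\Delta+(d_z/n)^{1/(q+2)}$. Since $C^{-q/2}\ell(h)\le\ell(Ch)\le\ell(h)$ for $C\ge1$, reuse preserves this rate as $\epsilon_0\to0$ if and only if
$$
\bar\Delta\,\log\Big(1+\sqrt{I_n/(n\epsilon_0^q)}\Big)=O(\epsilon_0^2).
$$

### 3.4 Unrestricted reuse and temporal dependence

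When the leakage is unrestricted and the price of reuse dominates, the leading constant can be identified.

**Theorem 3.4 (Exact constant).** *Fix the feasible set and the constants in Assumptions 1–5, with $L_\rho>0$. Let $\bar\Delta=\bar\Delta_n\to0$, put*
$$
\epsilon_n=\sqrt{qL_\rho\tau\,\bar\Delta\log(1/\bar\Delta)},
$$
*and suppose $n\epsilon_n^{q+2}\to\infty$. Let $\alpha\in(0,1)$.*

*(a) There are kernel weights, computed from $r$ and $\bar\Delta$, such that*
$$
\mathbb P\{\Delta\le\bar\Delta,\ \mathcal E(w)>E^T(w)+(1+\alpha)\epsilon_n\}\to0
$$
*uniformly over all distributions satisfying the assumptions and all fitting mechanisms.*

*(b) Let $\mathcal Z=\{-1,1\}$, $c(z,\xi)=-z\xi$, and $L_z=\tau$. For all large $n$, every rule has regret at least $2(1-\alpha)\epsilon_n$ with probability at least $1/3$ on some instance in $\mathcal P(\bar\Delta,\infty)$.*

The constants match because the regret is at most $2\mathcal E(w)$.

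The comparison with reference weights also works when the features contain past outcomes.

**Proposition 3.5 (Dependent observations).** *Retain Assumptions 2–4. In place of Assumption 1, suppose there is a filtration for which $X_i$ is $\mathcal F_{i-1}$-measurable, $\xi_i$ is $\mathcal F_i$-measurable, and the law of $\xi_i$ given $\mathcal F_{i-1}$ is the conditional law of $\xi$ at the context $X_i$. Fix $h,m,\eta>0$ and $\delta\in(0,1)$, and put $t=\log(3\mathcal N(\eta)/\delta)$. Let $w_i\propto e^{-r_i/h}$, where $r$ depends arbitrarily on the data. Outside an event of probability at most $\delta$, the inequality $\sum_ie^{-d_i/h}\ge m$ implies*
$$
\mathcal E(w)\le E^T(w)+L_\rho\Big(h\log\frac nm+2\Delta\Big)+2L_z\eta+\tau\sqrt{\frac{2t}m}+\tau\big(e^{2\Delta/h}-1\big)\sqrt{1+\frac tm}.
$$

Suppose that, with probability tending to one, at least a constant times $nh^q$ observations have $d_i\le h$. The proposition then gives consistency when $h\to0$, $nh^q\to\infty$, and both $\Delta/h$ and $E^T$ vanish in probability. These are the four conditions in Corollary 3.2 of OD. With the exponential kernel and a deterministic bandwidth, they suffice despite overlapping samples and temporal dependence.

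## 4 Conclusions

A representation can be learned from the same outcomes that serve as scenarios, provided the kernel is chosen with this in mind. The additional regret has order $\psi(\Delta,\kappa)$, and no rule can reduce that order.

The results concern a fixed context $x$, and the selection rule (7) uses a leakage bound and the constants in the assumptions. The lower bounds treat the learner as a black box described by its accuracy and leakage, so particular learners may admit better rates. Data-dependent target contexts and optimal rates under temporal dependence are not treated here.

## Appendix A. Proofs of the upper bounds

### A.1 Notation and standard facts

A version of the conditional law of $\xi$ given $X$ is fixed throughout. Let
$$
\mu_x(z,x')=\mathbb E[c(z,T^0_x(x',\xi))\mid X=x'],\qquad Y_i(z)=c(z,\widetilde\xi_i^0)-\mu_x(z,X_i).
$$
Write $Y(z)=(Y_i(z))_{i\le n}$, $\|y\|_v^2=\sum_iv_iy_i^2$, and $\tau_\eta=\tau+5L_z\eta$. Let $z_1,\dots,z_N\in\mathcal Z$ be a smallest $\eta$-cover, so that $N=\mathcal N(\eta)$.

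*Quadratic forms.* Let $Y_1,\dots,Y_n$ be independent, centered, and sub-Gaussian with variance proxy $\tau^2$, and let $p_i\ge0$. Hsu, Kakade, and Zhang (2012) show that $\sum_ip_iY_i^2\le\tau^2(\|p\|_1+2\|p\|_2\sqrt t+2\|p\|_\infty t)$ with probability at least $1-e^{-t}$. Since $\|p\|_2^2\le\|p\|_1\|p\|_\infty$, on that event
$$
\Big(\sum_ip_iY_i^2\Big)^{1/2}\le\tau\Big(\sqrt{\|p\|_1}+\sqrt{2t\|p\|_\infty}\Big). \tag{8}
$$

*Tilted weights.* If $v_i>0$ and $w_i\propto v_ie^{u_i}$ with $|u_i|\le\zeta$, then
$$
\Big(\sum_i\frac{(w_i-v_i)^2}{v_i}\Big)^{1/2}\le\frac{e^{2\zeta}-1}{2}. \tag{9}
$$
Indeed, the left side is the standard deviation of $e^{u_i}$ under $v$ divided by its mean. The former is at most $(e^\zeta-e^{-\zeta})/2$, and the latter is at least $e^{-\zeta}$.

*The function $\psi$.* If $\Delta\kappa>0$, then $\psi^2=\Delta\ell(\psi)$. With $\Lambda=\psi^2/\Delta$, this reads
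$$
\psi^q(e^\Lambda-1)^2=\kappa,\qquad\text{or equivalently}\qquad \Lambda^{q/2}(e^\Lambda-1)^2=\kappa\Delta^{-q/2}. \tag{10}
$$
Since $e^\Lambda-1\ge\Lambda$, we get $\psi^{q+4}\le\Delta^2\kappa$. The left side of the second equation is increasing in $\Lambda$. It has order $\Lambda^{(q+4)/2}$ for $\Lambda\le1$, and its logarithm has order $\Lambda$ for $\Lambda\ge1$. This proves (5).

### A.2 Assumptions

**Assumption 1 (Sampling).** The pairs $(X_i,\xi_i)$ are i.i.d. copies of $(X,\xi)$.

**Assumption 2 (Feasible set and cost).** The set $\mathcal Z\subseteq\mathbb R^{d_z}$ is nonempty and compact. For every original or transformed scenario value $\xi$, the map $c(\cdot,\xi)$ is $L_z$-Lipschitz. The expectations defining $F$ and $\mu_x$ are finite.

**Assumption 3 (Tails).** There is $\tau>0$ such that $\mathbb E[e^{\lambda Y_i(z)}\mid X_i]\le e^{\lambda^2\tau^2/2}$ for all $i$, $z\in\mathcal Z$, and $\lambda\in\mathbb R$.

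**Assumption 4 (Relevance).** For all $x'$ and $z$, $|\mu_x(z,x')-F(z\mid x)|\le L_\rho\rho_0(x,x')$.

**Assumption 5 (Local mass).** There are $q,c_-,s_0>0$ such that $\mathbb P\{\rho_0(x,X)\le s\}\ge c_-s^q$ for $0<s\le s_0$. In particular, $c_-s_0^q\le1$.

### A.3 Proof of the bound with reused outcomes

All probabilities in this subsection are conditional on $\mathcal G$. The processes $Y_i(\cdot)$ are then independent, centered, and $2L_z$-Lipschitz.

**Lemma A.1.** *Fix $y\in\mathbb R^n$ and $u>0$. The first inequality below holds with probability at least $1-2Ne^{-u}$, and both hold with probability at least $1-3Ne^{-u}$:*
$$
\max_{j\le N}|\langle y,Y(z_j)\rangle|\le\tau\sqrt{2u}\,\|y\|_2,\qquad \sup_{z\in\mathcal Z}|\langle y,Y(z)\rangle|\le\tau_\eta\sqrt{2(u+d_z)}\,\|y\|_2 .
$$

*Proof.* The first claim follows from the sub-Gaussian tail bound and a union bound.

For the second, fix $j$ and let $\mathcal Z_j=\{z\in\mathcal Z:\|z-z_j\|\le\eta\}$. Put $T_0=\{z_j\}$. For $k\ge1$, let $T_k$ be a maximal $2^{-k}\eta$-separated subset of $\mathcal Z_j$. A volume comparison gives $|T_k|\le(1+2^{k+1})^{d_z}\le5^{kd_z}$. Link each point of $T_k$ to a point of $T_{k-1}$ within distance $2^{1-k}\eta$.

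Along such a link, each scenario cost changes by at most $2^{1-k}L_z\eta$ in absolute value. By Hoeffding's inequality, the absolute increment of $\langle y,Y(\cdot)\rangle$ exceeds
$$
2^{1-k}L_z\eta\|y\|_2\sqrt{6k(u+d_z)}
$$
with probability at most $2e^{-3k(u+d_z)}$. Over all links, these probabilities sum to at most $2e^{-u}\sum_{k\ge1}(5e^{-3})^k\le e^{-u}$.

Since $\sum_{k\ge1}2^{1-k}\sqrt k\le2\sqrt2$, the thresholds sum to at most $5L_z\eta\|y\|_2\sqrt{2(u+d_z)}$. This bounds $|\langle y,Y(z)-Y(z_j)\rangle|$ on $\bigcup_kT_k$, and hence on $\mathcal Z_j$ by continuity. A union bound over $j$ completes the proof. ∎

*Proof of Theorem 3.1.*

*Separating the errors.* As in OD,
$$
\widehat F_w(z)-F(z\mid x)=\sum_iw_i\big[c(z,\widetilde\xi_i)-c(z,\widetilde\xi^0_i)\big]+\sum_iw_i\big[\mu_x(z,X_i)-F(z\mid x)\big]+\langle w,Y(z)\rangle .
$$
Assumption 4 and $d_i\le r_i+\Delta$ give, for every realization,
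$$
\mathcal E(w)\le E^T(w)+L_\rho\big(\widehat R(w)+\Delta\big)+\sup_z|\langle w,Y(z)\rangle|. \tag{11}
$$

*Splitting the weights.* Let $s$ be the unique minimizer in $D=D_\theta(w,v)$. Write $w=sv+w'+w''$, where
$$
w_i'=\frac{v_i}{v_i+\theta}(w_i-sv_i),\qquad w_i''=\frac{\theta}{v_i+\theta}(w_i-sv_i).
$$
Then $w_i'=0$ whenever $v_i=0$, $\sum_{v_i>0}(w_i')^2/v_i\le D^2$, and $\|w''\|_2^2\le\theta D^2$. By the Cauchy–Schwarz inequality,
$$
|\langle w,Y(z)\rangle|\le|\langle v,Y(z)\rangle|+D\|Y(z)\|_v+|\langle w'',Y(z)\rangle|. \tag{12}
$$

*The first two terms.* Lemma A.1 with $y=v$ and $u=t$ bounds the first term, except with probability $3Ne^{-t}$. For the second, (8) shows that, except with probability $Ne^{-t}$,
$$
\max_j\|Y(z_j)\|_v\le\tau\big(1+\sqrt{2t\|v\|_\infty}\big).
$$
Moving from a cover point to a point within distance $\eta$ adds at most $2L_z\eta$. The same bound therefore holds on all of $\mathcal Z$ with $\tau_\eta$ in place of $\tau$.

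*The third term.* We claim that, except with probability $3Ne^{-t}$,
$$
\max_j|\langle w'',Y(z_j)\rangle|\le\tau D\sqrt{3\theta(I_n+t)},\qquad \sup_z|\langle w'',Y(z)\rangle|\le\tau_\eta D\sqrt{3\theta(I_n+t+d_z)}. \tag{13}
$$

Suppose first that $I<n$. The vector $w''$ is a $\mathcal G$-measurable function of $w$, so it satisfies Definition 2.2 with some distribution $Q$. Let $A_y$ be the event that one of the inequalities in Lemma A.1 fails for $y$ with $u=t+I$. Conditioning on the outcomes and then applying Fubini's theorem gives
$$
\mathbb P(A_{w''})\le e^I\,\mathbb E\int\mathbf 1_{A_y}\,Q(dy)=e^I\int\mathbb P(A_y)\,Q(dy)\le3Ne^{-t}.
$$
Together with $\|w''\|_2\le\sqrt\theta D$, this proves (13).

If $I\ge n$, apply (8) with $p_i=1$. Except with probability $Ne^{-t}$,
$$
\max_j\|Y(z_j)\|_2\le\tau(\sqrt n+\sqrt{2t})\le\tau\sqrt{3(n+t)}.
$$
Passing to all of $\mathcal Z$ adds at most $2L_z\eta\sqrt n$. The Cauchy–Schwarz inequality again gives (13).

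*Combining the bounds.* The total failure probability is at most $7Ne^{-t}\le4\delta$. Outside the failure events, (12) yields
$$
\max_j|\langle w,Y(z_j)\rangle|\le\tau B(t),\qquad \sup_z|\langle w,Y(z)\rangle|\le\tau_\eta B(t+d_z).
$$
The first bound extends to $\mathcal Z$ at an additive cost of $2L_z\eta$. Substituting into (11) proves (3). When $w=v$, the first bound needs only the first inequality of Lemma A.1, which fails with probability at most $2Ne^{-t}=\delta$. ∎

### A.4 Kernel weights and bandwidth selection

The main choice is the reference vector. We evaluate the kernel at enlarged population dissimilarities, so that each reference value lies below the corresponding fitted value. This avoids any upper bound on the local mass.

*Proof of Theorem 3.2.* Fix a grid point $h=h_j$. Put $H_j=H+j$, $m=c_1nh^q$, and $a=a(h)$. Since $nh^{q+2}\ge4^jH\ge H_j$,
$$
H_j/m\le h^2/c_1\le1/4. \tag{14}
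$$
The number of indices with $d_i\le h/2$ is binomial with mean at least $2m$. By Chernoff's bound, it is at least $m$ except with probability $e^{-m/4}\le e^{-H_j}$.

*The reference weights.* Let $\Delta_h=\min\{h/2,\,h^2/\ell(h)\}$, read as $h/2$ when $\kappa=0$. Define
$$
k_i=K_a(r_i/h),\qquad k_i^0=K_a\big((d_i+\Delta_h)/h\big),\qquad S=\sum_ik_i,\qquad S^0=\sum_ik_i^0 .
$$
Let $v_i=k_i^0/S^0$, with equal weights if $S^0=0$. This vector is $\mathcal G$-measurable. On the counting event above, $S^0\ge m$, and so $\|v\|_2^2\le\|v\|_\infty\le1/m$.

Set $\gamma=1/(e^a-1)$ and $\theta=\gamma^2/m$. By (6), $\gamma^{-2}=\kappa h^{-q}+h^2$. Hence
$$
\theta(I_n+H_j)\le\gamma^2\,\frac{n\kappa+nh^{q+2}}{c_1nh^q}=\frac1{c_1}. \tag{15}
$$

*The discrepancy.* Suppose the counting event holds and $h\ge\max\{2\Delta,\psi(\Delta,\kappa)\}$. Then $\Delta\le\Delta_h$, so $0\le d_i+\Delta_h-r_i\le2\Delta_h$. In particular, $k_i\ge k_i^0$ and $S\ge S^0$.

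The function $\log(\sqrt{K_a}+\gamma)=\log\gamma+a\omega$ is $a$-Lipschitz. Also $a\le\ell(h)+h$, which gives $2a\Delta_h/h\le3h\le1$. Therefore
$$
0\le\sqrt{k_i}-\sqrt{k_i^0}\le(e^{3h}-1)\Big(\sqrt{k_i^0}+\gamma\Big)\le6h\Big(\sqrt{k_i^0}+\gamma\Big).
$$
Multiplying by $\sqrt{k_i}+\sqrt{k_i^0}\le2\sqrt{k_i}$ and squaring gives
$$
(k_i-k_i^0)^2\le288h^2\,k_i\,(k_i^0+\gamma^2).
$$
Take $s=S^0/S\in[0,1]$. Then $w_i^h-sv_i=(k_i-k_i^0)/S$, and $v_i+\theta\ge(k_i^0+\gamma^2)/S^0$ because $S^0\ge m$. It follows that
$$
D_\theta(w^h,v)^2\le\frac{S^0}{S^2}\sum_i288h^2k_i\le(17h)^2. \tag{16}
$$

*Part (a).* Apply Theorem 3.1 with $\eta=D_{\mathcal Z}$, so that $N=1$, and with $t=H_j-d_z$. Its failure probability is at most $8e^{-t}$. Under the conditions of the preceding step, (14)–(16) give
$$
B(H_j)\le h\sqrt{2/c_1}+17h\big(2+\sqrt{3/c_1}\big)\le34\big(1+c_1^{-1/2}\big)h.
$$
Moreover, $\widehat R(w^h)+\Delta\le3h$. Thus $\mathcal E(w^h)\le E^T(w^h)+C_0h$. Including the counting event, the failure probability at $h_j$ is at most $9e^{-t}=\frac9{15}\delta e^{-j}$. The sum over $j$ is less than $\delta$.

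*Part (b).* Since $h_0\le\Psi\le\bar h/2$, there is a grid point $h^*\in[\Psi,2\Psi]$. By (a), $\mathcal E(w^h)\le(C_0+1)h$ at every grid point $h\ge h^*$. Hence $h^*$ satisfies (7), and $\widehat h\le h^*$. Applying (7) to $\widehat h$ with $h'=h^*$ gives $\mathcal E(w^{\widehat h})\le3(C_0+1)h^*\le6(C_0+1)\Psi$. ∎

### A.5 Unrestricted reuse and dependent observations

*Proof of Theorem 3.4(a).* Fix an integer $k$. Put $h=\epsilon_n/k$, $m=c_1nh^q$, and $\lambda_l=l\epsilon_n/(k\tau\bar\Delta)$ for $1\le l\le k$. Define
$$
S(\lambda)=\sum_ie^{-\lambda(r_i-h)_+},\qquad w_i(\lambda)=\frac{e^{-\lambda(r_i-h)_+}}{S(\lambda)},\qquad R(\lambda)=\sum_iw_i(\lambda)(r_i-h)_+ .
$$
We use $w(\lambda_l)$ for an index $l$ that minimizes $L_\rho R(\lambda_l)+\tau\bar\Delta\lambda_l$. Define the reference $v(\lambda)$ like $w(\lambda)$, with $d_i$ in place of $r_i$.

We have $m\epsilon_n^2\to\infty$ and $\bar\Delta=o(h)$. With probability tending to one, at least $m$ indices satisfy $d_i\le h/2$. Work on this event and on $\{\Delta\le\bar\Delta\}$. For large $n$, $S(\lambda)\ge m$ and $\|v(\lambda)\|_\infty\le1/m$.

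Since $\lambda_l\bar\Delta\le\epsilon_n/\tau\to0$, inequality (9) gives $D_0(w(\lambda_l),v(\lambda_l))\le(1+o(1))\lambda_l\bar\Delta$. Apply Theorem 3.1 with $\theta=0$, $\eta=1/k$, and a fixed $\delta$. Except with probability $4k\delta$, for every $l$,
$$
\mathcal E(w(\lambda_l))\le E^T(w(\lambda_l))+L_\rho R(\lambda_l)+\tau\bar\Delta\lambda_l+\Big(\frac{L_\rho+5L_z/\tau}{k}+o(1)\Big)\epsilon_n .
$$

The function $R=-(\log S)'$ is nonincreasing because $\log S$ is convex. Hence
$$
\frac1k\sum_{l=1}^kR(\lambda_l)\le\frac1{\lambda_k}\int_0^{\lambda_k}R(\lambda)\,d\lambda\le\frac{\log(n/m)}{\lambda_k}=\Big(\frac12+o(1)\Big)\frac{\epsilon_n}{L_\rho},
$$
where we used $\log(n/m)=(q/2+o(1))\log(1/\bar\Delta)$. The average of $\tau\bar\Delta\lambda_l$ over $l$ is $(1+1/k)\epsilon_n/2$. The minimized criterion is therefore at most $(1+1/(2k)+o(1))\epsilon_n$.

Choose $k$ so that $(L_\rho+5L_z/\tau+1/2)/k<\alpha$. The weights do not depend on $\delta$, which was arbitrary, and all the $o(1)$ terms are uniform. This proves (a). ∎

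*Proof of Proposition 3.5.* Let $k_i=e^{-d_i/h}\in(0,1]$, $S^0=\sum_ik_i$, and $v_i=k_i/S^0$. Each $k_i$ is $\mathcal F_{i-1}$-measurable. Fix a cover point and write $Y_i$ for the centered cost there.

Integrating the bound in Assumption 3 against a centered Gaussian $\lambda$ of variance $1/(2\tau^2)$ gives $\mathbb E[e^{Y_i^2/(4\tau^2)}\mid\mathcal F_{i-1}]\le\sqrt2$. By Jensen's inequality, $\mathbb E[e^{k_iY_i^2/(4\tau^2)}\mid\mathcal F_{i-1}]\le e^{k_i}$. Successive conditioning and $k_i^2\le k_i$ now show that
$$
\exp\Big(\pm\lambda\sum_ik_iY_i-\tfrac12\lambda^2\tau^2S^0\Big)\qquad\text{and}\qquad\exp\Big(\sum_i\frac{k_iY_i^2}{4\tau^2}-S^0\Big)
$$
have expectation at most one. Take $\lambda=\sqrt{2t/m}/\tau$ and apply Markov's inequality at every cover point. Except with probability $3Ne^{-t}=\delta$, the inequality $S^0\ge m$ implies
$$
\max_j|\langle v,Y(z_j)\rangle|\le\tau\sqrt{2t/m},\qquad \max_j\|Y(z_j)\|_v\le2\tau\sqrt{1+t/m}.
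$$
By (9) with $\zeta=\Delta/h$ and the Cauchy–Schwarz inequality,
$$
\max_j|\langle w-v,Y(z_j)\rangle|\le\tau(e^{2\Delta/h}-1)\sqrt{1+t/m}.
$$

Finally, $S=\sum_ie^{-r_i/h}\ge me^{-\Delta/h}$, so
$$
\widehat R(w)=h\Big(\sum_iw_i\log\frac1{w_i}-\log S\Big)\le h\log\frac nm+\Delta .
$$
Insert these bounds in (11) and add the covering error $2L_z\eta$. ∎

## Appendix B. Proofs of the lower bounds

We twice use the following fact. A random sign with mean $b$ has Kullback–Leibler divergence at most $b^2$ from a uniform sign, because its $\chi^2$-divergence is $b^2$.

### B.1 Reduction to two distributions

Consider the cost $c(z,\xi)=-z^{(1)}\xi$, where $z^{(1)}$ is the first coordinate of $z$ and $\xi\in\{-\tau,\tau\}$. Assumption 3 holds by Hoeffding's lemma whenever $|z^{(1)}|\le1$ on $\mathcal Z$.

Call two laws $P_+,P_-$ of $(d,\xi)$, each with a mechanism that generates $r$ from $(d_i,\xi_i)_{i\le n}$, an *$\epsilon$-pair* if:

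1. They share a finitely supported marginal law of $d$ that satisfies the local mass condition.
2. $\mathbb E_\pm[\xi\mid d]=\pm\mu(d)$, where $\mu(0)=\epsilon$ and $|\mu(d)-\mu(0)|\le L_\rho d$.
3. Each mechanism has $\Delta\le\bar\Delta$ and leakage at most $I$, with $Q$ depending only on $(d_i)_{i\le n}$.
4. The two laws of $(r_i,\xi_i)_{i\le n}$ are within total variation distance $1/5$.

**Lemma B.1.** *If an $\epsilon$-pair exists, then on some instance in $\mathcal P(\bar\Delta,I)$, with probability at least $1/3$, any given rule has regret at least $\epsilon$ when $\mathcal Z$ is the unit ball, and regret $2\epsilon$ when $\mathcal Z=\{-1,1\}$.*

*Proof.* We must embed the pair so that the raw features do not reveal $d$. Let $\mathcal X=[0,1]$, $x=1$, and $X$ be uniform on $[0,1)$. Divide $[0,1)$ into $M$ equal cells, and let $\mathsf q$ be the quantile function of $d$. For shifts $u_0,\dots,u_{M-1}\in[0,1)$, define
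$$
\phi_0(1)=0,\qquad \phi_0(x')=\mathsf q\big((Mx'+u_{\lfloor Mx'\rfloor})\bmod1\big)\quad(x'<1).
$$
Let $\rho_0(x',x'')=|\phi_0(x')-\phi_0(x'')|$. For $\sigma\in\{+,-\}$, give $\xi$ at the context $x'$ the law $P_\sigma(\cdot\mid d=\phi_0(x'))$, and use the corresponding mechanism. The $X_i$ are almost surely distinct, so the $r_i$ are values of a fitted function $\widehat\rho(x,\cdot)$. Every choice of shifts gives an instance in $\mathcal P(\bar\Delta,I)$, with $F(z\mid x)=-\sigma\epsilon z^{(1)}$.

Now draw the shifts independently and uniformly. Given features that lie in distinct cells, the $d_i$ are i.i.d. with the prescribed law. Two features share a cell with probability at most $n^2/(2M)$. The two averaged laws of $(X_i,\xi_i,r_i)_{i\le n}$ are therefore within total variation distance $1/5+n^2/(2M)$, which is below $1/3$ for large $M$.

Consequently, the output $\widehat z$ of the rule satisfies $\mathbb P_+(\widehat z^{(1)}\le0)+\mathbb P_-(\widehat z^{(1)}\ge0)>2/3$ under the averaged laws. For some $\sigma$ and some shifts, $\sigma\widehat z^{(1)}\le0$ with probability at least $1/3$. The regret equals $\epsilon(1-\sigma\widehat z^{(1)})$, which proves both claims. ∎

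### B.2 A construction with bounded leakage

The next construction places the population dissimilarities on a lattice with increasing masses. The mechanism moves observations to adjacent midpoints, with a bias that depends on their outcomes. The masses are chosen so that this erases all dependence between $r$ and $\xi$.

**Lemma B.2.** *Let $J\ge1$ be an integer and $\bar\Delta,L_\rho>0$. Put $\epsilon=2JL_\rho\bar\Delta$ and $\nu=\epsilon/\tau$, and let $2\nu\le\beta\le1$. Define*
$$
A=\frac{J\nu/\beta}{1-(\nu/\beta)^2},\qquad p=c_-(4J\bar\Delta)^q,\qquad G=p(1+4A)e^A .
$$
*Suppose $G\le1/2$ and $I\ge\max\{10,\,20n\beta^2G\}$. Then an $\epsilon$-pair exists.*

*Proof.*

*The distributions.* Put $\nu_j=\nu(1-j/J)_+$ and
$$
f_0=\frac{2p\nu}\beta,\qquad f_j=f_{j-1}\,\frac{\beta+\nu_j}{\beta-\nu_j}\quad(1\le j\le2J-1).
$$
For $0\le u<1$ we have $\log\frac{1+u}{1-u}\le\frac{2u}{1-u^2}$. Since $\sum_{j\ge1}2\nu_j\le J\nu$, this gives $f_j\le f_0e^A$. Hence $f:=\sum_{j=0}^{2J-1}f_j\le4Ape^A$, and $p+f\le G$.

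Under $P_\sigma$, draw a uniform sign $y$ and set $\xi=\tau y$. Independently of $y$, select one of the following cases.

- With probability $p-f_0/2\ge0$, set $r=d=0$.
- With probability $f_j$, for $0\le j\le2J-1$, set $r=(2j+1)\bar\Delta$. Then set $d=r-\bar\Delta$ with probability $(1+\sigma\beta y)/2$, and $d=r+\bar\Delta$ otherwise.
- With the remaining probability, which is at least $1-G\ge1/2$, set $r=d=4J\bar\Delta$.

Let the mechanism draw each $r_i$ independently from the resulting conditional law given $(d_i,\xi_i)$. Then $\Delta\le\bar\Delta$. Neither the law of $(r,\xi)$ nor the law of $d$ depends on $\sigma$. Since $\mathbb P(d=0)=p$ and $d\le4J\bar\Delta$, the local mass condition holds.

*The conditional means.* Direct calculation gives $\mathbb E[y\mid d=0]=\sigma\beta f_0/(2p)=\sigma\nu$ and
$$
\mathbb E[y\mid d=2j\bar\Delta]=\sigma\beta\,\frac{f_j-f_{j-1}}{f_j+f_{j-1}}=\sigma\nu_j\qquad(1\le j\le2J-1).
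$$
At these points, $\tau|\nu_j-\nu|\le2jL_\rho\bar\Delta=L_\rho d$. The last point has probability at least $1/2$, so
$$
\big|\mathbb E[y\mid d=4J\bar\Delta]\big|\le\beta f_{2J-1}\le2p\nu e^A\le\nu .
$$
There $|\mu(d)-\mu(0)|\le2\epsilon=L_\rho d$. This proves the lemma when $I=\infty$.

*Limiting the leakage.* Let $I<\infty$ and fix $\sigma$. Let $Q$ be the product of the conditional laws of $r_i$ given $d_i$, and let $W$ be the likelihood ratio of the mechanism with respect to $Q$. Given $(r,d)$, the sign $y$ has mean $\pm\beta$ in the second case above and mean zero otherwise. Writing $\mathrm{MI}$ for mutual information,
$$
\mathbb E\log W=n\,\mathrm{MI}(r;y\mid d)\le n\,\mathrm{MI}\big((r,d);y\big)\le n\beta^2f\le I/20 .
$$
Also $\mathbb E(\log W)_-\le1/e$, because $u\log(1/u)\le1/e$. Since $I\ge10$, Markov's inequality gives
$$
\mathbb P(W>e^I-1)\le\frac{I/20+1/e}{\log(e^I-1)}\le\frac1{10}.
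$$

Modify the mechanism so that, whenever $W>e^I-1$, it returns a fresh draw from $Q$. Its conditional law is then at most $(e^I-1)Q+Q=e^IQ$, and it still has $\Delta\le\bar\Delta$. Each of the two laws of $(r_i,\xi_i)_{i\le n}$ changes by at most $1/10$ in total variation. They were equal before the modification, so they are now within $1/5$. ∎

### B.3 Proof of the matching lower bound

*Proof of Theorem 3.3.* We bound the regret by each term separately and use the cost function belonging to the largest bound.

*The sampling term.* Choose $V\ge8^{d_z}$ points $z_1,\dots,z_V$ in the unit ball at mutual distances at least $1/8$. The functions $\varphi_j(z)=(1-16\|z-z_j\|)_+$ are positive on disjoint sets. For $\xi\in\{-1,1\}^V$, let $c(z,\xi)=-\sum_j\xi^{(j)}\varphi_j(z)$. This cost is $16$-Lipschitz in $z$ and bounded by one in absolute value.

Let $x=0$, $\mathbb P(X\le s)=s^q$ on $[0,1]$, and $r_i=d_i=X_i$. Put $\epsilon=(d_z/(8n))^{1/(q+2)}$. In instance $j$, the coordinates of $\xi$ are conditionally independent, coordinate $j$ has mean $(\epsilon-X)_+$, and the others have mean zero. All the assumptions hold, with $\Delta=0$ and leakage zero. In instance $j$, a decision with $\varphi_j(z)=0$ has regret $\epsilon$.

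Each sample law has divergence at most $n\epsilon^{q+2}=d_z/8$ from the law with all means zero. By Fano's inequality, any estimate of $j$ errs with average probability at least
$$
1-\frac{d_z/8+\log2}{d_z\log8}>\frac12 .
$$
Hence every rule has regret $\epsilon$ with probability above $1/2$ on one of these instances.

*The accuracy term.* For $\bar\Delta>0$, put $\Delta'=2^{-1/q}\bar\Delta$. Let $d$ be uniform on $\{0,\Delta'\}$, with $\mu(0)=\Delta'/2$ and $\mu(\Delta')=-\Delta'/2$, and let $r=0$. Under both signs, $\xi$ is uniform. This is a $(\Delta'/2)$-pair with leakage zero, and Lemma B.1 applies.

*The reuse term.* Let $\psi=\psi(\bar\Delta,\kappa)$, and assume $\psi>0$. Note that $\psi\le(\bar\Delta^2\kappa)^{1/(q+4)}\le1$. Choose $b\in(0,1/4]$, depending only on $q$, with $e(2b)^q\le1/20$.

If $I_n<10$, then $\psi\le(10\bar\Delta^2/n)^{1/(q+4)}\le2\max\{\bar\Delta,n^{-1/(q+2)}\}$. If $b\psi<2\bar\Delta$, then $\psi<2\bar\Delta/b$. In both cases the preceding bounds suffice.

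Otherwise, set
$$
\Lambda=\psi^2/\bar\Delta,\qquad J=\lfloor b\psi/(2\bar\Delta)\rfloor\ge1,\qquad \beta=\min\{1,\Lambda\}.
$$
In Lemma B.2 we then have $\nu=\epsilon=2J\bar\Delta\in[b\psi/2,\,b\psi]$. Since $2\nu\le1$ and $\Lambda\ge2\psi/b\ge2\nu$, the condition $\beta\ge2\nu$ holds. Moreover,
$$
A\le\frac43\cdot\frac{\nu^2}{2\bar\Delta\beta}\le b^2\max\{1,\Lambda\},\qquad G\le(2\nu)^qe^{5A}\le(2b)^q\psi^qe^{\max\{1,\Lambda\}}.
$$

If $\Lambda\le1$, then $G\le\psi^q/20\le1/20$, and (10) gives $\beta^2G\le\psi^q\Lambda^2/20\le\kappa/20$. If $\Lambda>1$, then $\beta=1$ and $e^\Lambda\le(e^\Lambda-1)^2$, so (10) gives $G\le\kappa/20$.

In either case, $G\le1/2$ and $I\ge I_n\ge\max\{10,20n\beta^2G\}$. Lemmas B.1 and B.2 yield regret at least $b\psi/2$ with probability at least $1/3$. ∎

### B.4 The exact constant

*Proof of Theorem 3.4(b).* Apply Lemma B.2 with $I=\infty$, $\beta=1$, and $J=\lceil(1-\alpha)\epsilon_n/(2L_\rho\bar\Delta)\rceil$. Then $\epsilon\ge(1-\alpha)\epsilon_n$, $\epsilon=(1-\alpha+o(1))\epsilon_n$, and $\nu\to0$. Furthermore,
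$$
A=(1+o(1))\frac{\epsilon^2}{2L_\rho\tau\bar\Delta}=\Big(\frac{(1-\alpha)^2q}{2}+o(1)\Big)\log\frac1{\bar\Delta},\qquad p=c_-\Big(\frac{2\epsilon}{L_\rho}\Big)^q=\bar\Delta^{\,q/2+o(1)} .
$$
Hence $G=p(1+4A)e^A\to0$, and an $\epsilon$-pair exists for all large $n$. Lemma B.1 gives regret $2\epsilon\ge2(1-\alpha)\epsilon_n$ with probability at least $1/3$. ∎
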